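# Nash-Welfare-Optimal Equilibrium Learning via Strategic Single-bit Feedback under Low Swap Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Single-bit content/discontent feedback can lead agents to a welfare-optimal equilibrium of an unknown stochastic game, provided they generate their bits by the designer's formula. An agent can profit by ignoring that formula. We let every agent choose its bits in its own interest. We assume nonnegative rewards, an idle outcome worth zero, public randomization, and simultaneous release of the bits in batches. An announced joint strategy is carried out exactly when it is an equilibrium within the agents' tolerances, and each agent has positive utility at some such equilibrium.

We construct a protocol that uses no payments and does not depend on rewards or transitions. Under it, *every* sequence of play with normalized swap regret at most $(\varepsilon/\Gamma)^3$ comes within $\varepsilon$ of the maximum weighted Nash welfare over lotteries of pure stationary equilibria. For fixed weights, $\Gamma$ is quasi-polynomial in the number of joint strategies. We also prove two converses for payment-free protocols that are repeated unchanged. Among continuous, strictly increasing, separable objectives, only Nash welfare can be attained in all games. With two agents, no such protocol attains it if swap regret is weakened to external regret.

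## 1 Introduction

A stochastic game usually has many equilibria, and some are much better for the agents than others. Kiremitci, Donmez and Sayin (2026) showed that very little communication is needed to select a good one. In their Decentralized Optimal Equilibrium Learning (DOEL) dynamics, agents try joint strategies, and each broadcasts one bit saying whether it is content. The probability of being content is prescribed so that unanimity is most frequent at the optimal equilibrium.

The reason to insist on an equilibrium is that the agents are self-interested. Yet DOEL trusts the same agents to signal as prescribed. Its authors observe that an agent can raise its weight in the objective by changing one parameter of its signal. An agent can even dictate the outcome by vetoing everything except its favorite equilibrium (Section 6).

This paper asks whether a designer can still select the optimum when it controls only *how the bits are interpreted*. The designer does not know the rewards and cannot make payments. Each agent may choose its bits by any algorithm, and the designer knows only that the agents have low regret with respect to their own returns. Under the model of Section 2, we obtain three answers.

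- **Low swap regret suffices for Nash welfare (Theorem 1).** For any number of agents and any weights, one protocol brings every low-swap-regret play close to the maximum of the weighted sum of logarithmic utilities. In particular, all of its correlated equilibria are nearly optimal. The admissible regret is of order $\varepsilon^3$. No uniqueness, welfare gap or genericity is required.
- **No other separable objective can be attained (Theorem 2).** DOEL allows any objective $\sum_i w^ig^i(U^i)$. If the $g^i$ are continuous and strictly increasing, self-interested signaling leaves only logarithms.
- **Low external regret does not suffice (Theorem 3).** With two agents, there are nine fixed games such that every protocol has a suboptimal coarse correlated equilibrium in one of them. The loss does not depend on the size of the message sets.

The protocol is simple. Each agent's content bits define a lottery over joint strategies. The lotteries are averaged, and the result is abandoned with a probability that grows with their disagreement. The difficulty is to exclude correlated play in which the agents keep disagreeing, or keep agreeing on the wrong outcome. We do so by constructing one deviation per agent whose gains have a positive sum at every such profile.

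### 1.1 Related Works

Content/discontent dynamics for efficient outcomes were developed by Pradelski and Young (2012), Menon and Baras (2013), and Marden, Young and Pao (2014). Finite-time guarantees with single-bit feedback are due to Kiremitci, Donmez and Sayin (2025, 2026), with an extension to dynamic networks by Kiremitci and Sayin (2026). All of these prescribe the agents' behavior. Kearns et al. (2015) and Cummings et al. (2015) make equilibrium selection approximately incentive compatible, but in large games where each agent has little influence.

Non-cooperative foundations for the Nash product go back to Nash (1953), from whom we take the idea that a smoothed risk of breakdown selects it. His demand game is stated in utilities, so its rules depend on the feasible payoff set. Howard (1992) implements the solution in subgame-perfect equilibrium. Wilson (2001) and Compte and Jehiel (2010) obtain it as a limit of stationary equilibria when random proposals require unanimous approval. Young (1993) obtains it through a particular two-population learning process. Our guarantee holds for arbitrary low-swap-regret play.

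Averaging messages and penalizing their dispersion is the idea of the mechanism of Groves and Ledyard (1977), which uses taxes. Abreu and Matsushima (1992) virtually implement social choice functions by iterated dominance, and hence in correlated equilibrium. They consider at least three agents and finitely many preference profiles, and need a way to fine agents individually. Banerjee, Chen and Sun (2025) use transfers to implement in correlated equilibrium, and Zhang et al. (2024) steer no-regret learners through payments. Theorem 1 needs no fines or transfers, covers two agents and a continuum of games, and tolerates regret polynomial in the accuracy.

Our proof builds on the argument of Neyman (1997), who moves each agent toward the maximizer of a concave potential. We have no potential and must weight these moves carefully. Coarse correlated equilibria can survive iterated dominance (Viossat and Zapechelnyuk, 2013). Theorem 3 gives an obstruction that applies to every protocol, and we know of no earlier result of this kind. Its proof uses linear-programming certificates, as in Nadav and Roughgarden (2010).

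Sections 2 and 3 describe the model and the protocol. Sections 4 and 5 state and prove the results. Section 6 gives examples and Section 7 concludes. Appendices A–C prove three technical lemmas.

## 2 Problem Formulation

Consider a finite discounted stochastic game $\langle S,\{A^i,r^i\}_{i=1}^n,p,\gamma\rangle$ with $n\ge2$ agents and rewards $r^i\ge0$. Let $\Pi=\prod_i\Pi^i$ be the set of pure stationary joint strategies, and let $M:=|\Pi|\ge2$. Write $U^i(\pi)$ for agent $i$'s expected discounted return from the initial state.

*Definition 1 (Equilibrium).* Given tolerances $\epsilon^i\in[0,\infty]$, let
$$\Pi^{\rm eq}_\epsilon:=\Big\{\pi\in\Pi:\ U^i(\pi)\ge\max_{\tilde\pi^i\in\Pi^i}U^i(\tilde\pi^i,\pi^{-i})-\epsilon^i\ \text{ for all } i\Big\}.$$

Time is divided into *epochs*, each a fresh run of the game.

*Assumption 1 (Agreements).* In each epoch, either a joint strategy is announced or the epoch is idle and every agent receives zero. An announced $\pi$ is carried out if $\pi\in\Pi^{\rm eq}_\epsilon$. Otherwise it collapses and every agent receives zero. Each agent has positive utility at some $\pi\in\Pi^{\rm eq}_\epsilon$.

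As in DOEL, tolerance is thus a trait of the agent: it goes along with exactly those agreements that it tolerates. The value of an announcement is
$$W^i(\pi):=U^i(\pi)\,\mathbb I\{\pi\in\Pi^{\rm eq}_\epsilon\}.$$
For a lottery $\mu\in\Delta(\Pi)$, write $W^i(\mu):=\sum_\pi\mu(\pi)W^i(\pi)$.

*Definition 2 (Protocol).* A protocol consists of finite message sets $B^i$ and a map from $\prod_iB^i$ to lotteries over $\Pi\cup\{\text{idle}\}$. Messages are sent simultaneously, the lottery is drawn publicly, and the same map is used in every epoch. The protocol may depend on $\Pi$ and on the designer's objective and accuracy. It may not depend on rewards, transitions or tolerances.

A protocol induces a finite *signaling game*, in which $u^i(b)$ is agent $i$'s expected value under the message profile $b$.

*Definition 3 (Regret).* The normalized swap regret of agent $i$ along $b_1,\dots,b_T$ is
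$$\frac1{\max_\pi W^i(\pi)}\ \max_{\phi:B^i\to B^i}\ \frac1T\sum_{k=1}^T\big[u^i(\phi(b^i_k),b^{-i}_k)-u^i(b_k)\big].$$
External regret is defined in the same way with constant maps $\phi$.

A distribution of message profiles with no positive expected swap regret is a correlated equilibrium. One with no positive expected external regret is a *coarse correlated equilibrium* (CCE).

*Definition 4 (Nash Welfare).* For weights $w^i>0$ summing to one, let
$$\mathrm{SW}(u):=\sum_iw^i\ln u^i,\qquad \mathrm{SW}^*:=\max_{\mu\in\Delta(\Pi)}\sum_iw^i\ln W^i(\mu).$$
We fix a maximizer $\mu_*$ and put $z^i:=W^i(\mu_*)$ and $\omega:=\min_iw^i\le1/2$.

The benchmark $\mathrm{SW}^*$ is at least the welfare of the best single equilibrium, which is the benchmark of DOEL for the product objective. We evaluate welfare at expected payoffs.

## 3 Learning from Strategic Feedback

An agent who can veto at no cost can dictate. On the other hand, if every disagreement is punished sharply, nobody will leave a bad agreement. We therefore make substantial disagreement costly and slight disagreement almost free.

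### 3.1 Single-bit Feedback Mechanism

Each joint strategy appears $L$ times on a public list. Each agent marks every entry as *content* or *discontent*. Let $m^i\in\Delta(\Pi)$ be agent $i$'s content counts, normalized to sum to one. If the agent is never content, let $m^i$ be uniform.

For a lottery $m$, write $\tilde m:=\frac12m+\frac12\mathrm{Unif}(\Pi)$. Define
$$\bar m:=\sum_iw^im^i,\qquad J:=-\ln\sum_\pi\prod_i\tilde m^i(\pi)^{w^i},\qquad \sigma:=\sqrt{J+\delta^2},\qquad h:=e^{-\Lambda\sigma}.\tag{1}$$
The *disagreement* $J$ is nonnegative and vanishes exactly when all the $m^i$ coincide. The product in $J$ has the form of the unanimity probability in DOEL. Here it determines whether an agreement is announced, and the average $\bar m$ determines which one.

> **Algorithm 1 (one epoch).**
> 1. Each agent chooses one bit per list entry, in any way it likes.
> 2. All bits are released simultaneously, and $\bar m$ and $h$ are computed by (1).
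> 3. With probability $h$, a joint strategy drawn from $\bar m$ is announced. Otherwise the epoch is idle.

The signaling game has payoffs $u^i=h\,W^i(\bar m)$.

*Remark 1.* The following motivates the design. Moving all lotteries together leaves $J$ almost unchanged, so the agents' marginal effects on $\ln h$ nearly cancel. Since $\ln u^i=\ln h+\ln W^i(\bar m)$, the sum of their first-order conditions is nearly the first-order condition for Nash welfare. This says nothing about correlated play, where an agent does not know the others' messages. Section 5 handles that case.

### 3.2 Parameters

Given an accuracy $\varepsilon\in(0,1)$, set
$$\ell:=2\ln(25000\,M\omega^{-8}),\qquad \Lambda:=10^4\,\ell\,\omega^{-6},\qquad K:=10^4\,\ell^2\omega^{-8},\qquad R:=(2M)^K,$$
$$\Gamma:=192\,n\Lambda M^2R\,e^{\ell+\Lambda}\omega^{-3},\qquad \delta:=\varepsilon/\Gamma,\qquad L:=\lceil\delta^{-3}\rceil.$$
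We have not optimized these constants. They satisfy $\ln\Gamma=O(\omega^{-8}\ln^3(M/\omega))$ and
$$\frac{\Lambda}{K}=\frac{\omega^2}{\ell},\qquad \frac{\Lambda}{\sqrt K}=\frac{100}{\omega^2},\qquad \frac{\Lambda M}{2\omega}\le\frac{\omega e^\ell}{5},\qquad \delta\le\frac1\Lambda.\tag{2}$$
The third relation uses $e^{\ell/2}\ge\ell$.

## 4 Main Results

The first theorem holds for every individual sequence of play. The agents may use different algorithms and may correlate their messages.

**Theorem 1.** *Suppose Assumption 1 holds and Algorithm 1 is run with the parameters of Section 3.2. If every agent has normalized swap regret at most $(\varepsilon/\Gamma)^3$ along $b_1,\dots,b_T$, then*
$$\mathrm{SW}\Big(\frac1T\sum_{k=1}^Tu(b_k)\Big)\ge\mathrm{SW}^*-\varepsilon,\qquad\text{and}\qquad \frac1T\sum_{k=1}^T\Big(\frac{u^i(b_k)-z^i}{\max_\pi W^i(\pi)}\Big)^2\le\varepsilon\ \text{ for all }i.$$
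*The same bounds hold, with expectations in place of averages, in every correlated equilibrium of the signaling game.*

*Remark 2.* An agent can make its swap regret vanish using only its realized returns (Blum and Mansour, 2007), so nobody needs to know the game. Remark 4 bounds the number of epochs for agents who know their own values.

The next theorem shows that the objective is forced. For a continuous, strictly increasing $g:(0,\infty)\to\mathbb R$, let $g(0)\in[-\infty,\infty)$ denote its limit at zero.

**Theorem 2.** *Let $g^1,\dots,g^n$ be continuous and strictly increasing. Suppose that, for all finite action sets and every $\varepsilon>0$, there is a protocol with the following property. In every single-state game satisfying Assumption 1, every mixed Nash equilibrium of the signaling game has expected payoffs $u$ with*
$$\sum_iw^ig^i(u^i)\ \ge\ \max_{\pi\in\Pi^{\rm eq}_\epsilon}\sum_iw^ig^i(U^i(\pi))-\varepsilon.$$
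*Then each $g^i$ is a positive affine transformation of the logarithm.*

The reason is scale invariance, as in the axiomatic arguments of Nash (1950) and Kaneko and Nakamura (1979). The last theorem shows that the behavioral assumption cannot be relaxed to external regret.

**Theorem 3.** *Let $n=2$ and fix the weights. There are $\varepsilon_0>0$ and nine single-state games, with five actions per agent and satisfying Assumption 1, with the following property. For every protocol, one of these games induces a signaling game that has a CCE of Nash welfare at most $\mathrm{SW}^*-\varepsilon_0$. In each of the nine games, $\mathrm{SW}^*$ is attained by a pure equilibrium.*

Every CCE is the limiting empirical distribution of a sequence of play with asymptotically no external regret. So for two agents, Theorems 2 and 3 rule out every objective considered in Theorem 2 if only external regret is controlled.

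*Remark 3.* Theorem 1 does not say that keeping regret low is a best reply to other learners. A far-sighted agent could accept regret and imitate different rewards, which would move play to the optimum of the imitated game.

## 5 Proofs of Theorems 1, 2 and 3

### 5.1 Proof of Theorem 1

Rescale so that $\max_\pi W^i(\pi)=1$. The first-order condition at $\mu_*$ gives
$$\sum_iw^i\,W^i(\mu)/z^i\le1\qquad\text{for all }\mu\in\Delta(\Pi).\tag{3}$$
Taking $\mu$ to be agent $i$'s favorite joint strategy shows that $\omega\le z^i\le1$.

Regard $u^i$ as a function of the lotteries $(m^1,\dots,m^n)$. For a given profile, define
$$x^i:=W^i(\bar m),\qquad y^i:=W^i(m^i),\qquad \hat y^i:=\max\{y^i,e^{-\ell}\},$$
$$q(\pi):=e^J\prod_j\tilde m^j(\pi)^{w^j},\qquad t^i:=K\sum_\pi\tilde\mu_*(\pi)\ln\frac{q(\pi)}{\tilde m^i(\pi)},\qquad \theta:=\frac{\Lambda}{2K\sigma}.$$
Here $q$ is a lottery with all entries at least $1/(2M)$. The following estimates are proved in Appendix A.

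**Lemma 1.** *At every profile:*

1. *$J\le\ln2$, $\ |x^i-y^i|\le2\sigma/\omega$, $\ t^i\le KM\sigma/\omega$, and $\sum_iw^it^i=KJ$.*
2. *If $m^i$ moves along a difference $d$ of two lotteries, the derivatives of $u^i$ satisfy $|(u^i)'|\le2\Lambda M\|d\|_\infty$ and $|(u^i)''|\le4\Lambda M^2/\delta$.*

**The deviations.** Let $\rho(\nu):=\exp\big(K\cdot\mathrm{KL}(\tilde\mu_*\|\nu)\big)$. Then $1\le\rho(\nu)\le R$ whenever all entries of $\nu$ are at least $1/(2M)$. Agent $i$ moves toward $\mu_*$ according to
$$m^i\ \longmapsto\ m^i+\tau^i(\mu_*-m^i),\qquad \tau^i:=\zeta\,\frac{\rho(\tilde m^i)}{\hat y^i},\qquad \zeta:=\frac{\delta^2e^{-\ell}}{R}.\tag{4}$$
The step satisfies $\tau^i\le\delta^2$ and depends only on agent $i$'s own message. The factor $1/\hat y^i$ puts the agents' gains on a common scale. The factor $\rho$ makes an agent far from $\mu_*$ move much faster than one close to it.

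Along the direction $\mu_*-m^i$, we have $(x^i)'=w^i(z^i-y^i)$ and
$$-J'=w^i\Big(\sum_\pi\tilde\mu_*(\pi)\frac{q(\pi)}{\tilde m^i(\pi)}-1\Big)\ \ge\ \frac{w^it^i}{K},$$
because $a-1\ge\ln a$. Since $h'=-h\Lambda J'/(2\sigma)$, it follows that
$$(u^i)'\ge h\,w^i\,(z^i-y^i+\theta t^ix^i).$$
Moreover, $\rho(\tilde m^i)=\rho(q)e^{t^i}$. The first-order gains therefore satisfy
$$\sum_i\tau^i(u^i)'\ \ge\ \zeta\,h\,\rho(q)\sum_iw^iF^i,\qquad F^i:=\frac{e^{t^i}}{\hat y^i}\big(z^i-y^i+\theta t^ix^i\big).\tag{5}$$

Put $G(x,z):=1-x/z+(x-z)^2$ and define the loss
$$\mathcal L:=\sum_iw^iG(x^i,z^i)+\frac{\Lambda\sigma}4=\Big(1-\sum_iw^i\frac{x^i}{z^i}\Big)+\sum_iw^i(x^i-z^i)^2+\frac{\Lambda\sigma}{4}.$$
By (3), all three terms on the right are nonnegative. The next lemma is the main step, and it is proved in Appendix B.

**Lemma 2.** *At every profile, $\sum_iw^iF^i\ge\mathcal L-\Lambda\delta/2$.*

**From regret to loss.** Every lottery is within $1/L$, in the supremum norm, of one produced by a message. Let $\phi^i$ send each message to any message whose lottery is within $2/L$ of the image in (4).

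By Lemma 1, the Taylor remainder and the rounding each cost agent $i$ at most $2\Lambda M^2\delta^3$. Also $\sigma\le1$, so $e^{-\Lambda}\le h\rho(q)\le R$. Hence (5) and Lemma 2 give, at every message profile $b$,
$$\sum_i\big[u^i(\phi^i(b^i),b^{-i})-u^i(b)\big]\ \ge\ \zeta\Big(e^{-\Lambda}\mathcal L-\frac{R\Lambda\delta}2\Big)-4n\Lambda M^2\delta^3.$$
Let $\mathrm E$ denote the average over epochs, or the expectation in a correlated equilibrium. The left side has mean at most $n\delta^3$. Therefore
$$\mathrm E\,\mathcal L\ \le\ 6n\Lambda M^2R\,e^{\ell+\Lambda}\,\delta\ =\ \omega^3\varepsilon/32.\tag{6}$$

**From loss to welfare.** We have $u^i=hx^i$ and $1-h\le\min\{1,\Lambda\sigma\}$. Together with (3), this gives
$$\sum_iw^i(u^i-z^i)^2\le8\mathcal L,\qquad \sum_iw^i\Big(1-\frac{u^i}{z^i}\Big)\le4\mathcal L.$$
By (6), $\mathrm E(u^i-z^i)^2\le\omega^2\varepsilon/4$, which proves the second bound of the theorem. It also shows that $\bar u^i:=\mathrm Eu^i\ge\omega/2$. Finally,
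$$\mathrm{SW}^*-\mathrm{SW}(\bar u)\le\sum_iw^i\Big(\frac{z^i}{\bar u^i}-1\Big)=\sum_iw^i\Big(1-\frac{\bar u^i}{z^i}+\frac{(z^i-\bar u^i)^2}{\bar u^iz^i}\Big)\le\Big(4+\frac{16}{\omega^2}\Big)\mathrm E\,\mathcal L\le\varepsilon.\qquad\square$$

*Remark 4.* The proof uses only one deviation per agent. The map (4) is $1$-Lipschitz in $\mu_*$, from the $\ell_1$ norm to the supremum norm. Since the proof allows an error of $2/L$, we may replace $\mu_*$ by a point of a $1/L$-net. An agent who knows its own $W^i$ therefore needs low regret against only $\exp(O(M\ln(M/\delta)))$ maps. All bits are public, so exponential weights over these maps (Gordon, Greenwald and Marks, 2008) achieves this with high probability in $O(M\delta^{-6}\ln(M/\delta))$ epochs. This bounds the number of epochs and says nothing about computation time.

### 5.2 Proof of Theorem 2

Let $f^i:=w^ig^i$. Fix an integer $N$, and give every agent the actions $0,\dots,N$. If all agents choose the same action $d$, agent 1 has utility $c^1d/N$, agent 2 has utility $c^2(1-d/N)$, and every other agent has utility 1. At all other profiles the utilities are zero. Every common action is an exact equilibrium.

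Take the protocol for accuracy $1/N$. The Nash equilibria of its signaling game do not depend on $c^1,c^2>0$. Choose one. It gives agents 1 and 2 payoffs $c^1\beta_N$ and at most $c^2(1-\beta_N)$, for some $\beta_N\in[0,1]$. It gives every other agent at most 1. Passing to a subsequence with $\beta_N\to\beta$, we obtain
$$f^1(c^1\beta)+f^2(c^2(1-\beta))\ \ge\ f^1(c^1\tau)+f^2(c^2(1-\tau))\tag{7}$$
for all $c^1,c^2>0$ and $\tau\in(0,1)$.

If $\beta=1$, take $c^1=1$ and $c^2=1/(1-\tau)$, and let $\tau\to1$. This gives $f^2(0)\ge f^2(1)$, which is false. By symmetry, $0<\beta<1$.

Put $H^i(s):=f^i(e^s)$. Choose a point $r$ at which the monotone function $H^2$ is differentiable. With $\tau=\beta e^\eta$, inequality (7) gives, for every real $s$,
$$H^1(s+\eta)-H^1(s)\ \le\ H^2(r)-H^2\Big(r+\ln\frac{1-\beta e^\eta}{1-\beta}\Big)=c\,\eta+o(\eta).$$
Here $\eta$ may have either sign, and neither the constant $c$ nor the remainder depends on $s$. Summing over fine partitions yields $H^1(s')-H^1(s)\le c(s'-s)$ for all $s,s'$. Exchanging $s$ and $s'$ gives equality.

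So $H^1$ is affine, and its slope is positive by strict monotonicity. Any agent can take the role of agent 1. $\square$

### 5.3 Proof of Theorem 3

The obstruction is that the set of CCEs cannot stay concentrated while reacting strongly to small changes in each agent's payoffs. The following lemma is proved in Appendix C.

**Lemma 3.** *Let $\nu=10^{-3}$. Let $v^1,v^2$ be payoff functions of a finite two-player game with $v^1+v^2\le0$ and $v^1,v^2\le2$. For $k,l\in\{-1,0,1\}$, let $u^1_k$ and $u^2_l$ be uniformly within $\nu$ of $v^1$ and $v^2$, respectively. Then some game $(u^1_k,u^2_l)$ has a CCE that violates*
$$\mathrm Ev^1\ge l-k-\nu\quad\text{and}\quad \mathrm Ev^2\ge k-l-\nu.\tag{8}$$

For a large constant $P$, put
$$P^1_k:=w^1P+k/w^2,\qquad P^2_l:=w^2P+l/w^1,$$
where superscripts are agent indices. In game $(k,l)$, both agents have the actions $-2,\dots,2$. If both choose $d$, their utilities are $P^1_k+d$ and $P^2_l-d$. Otherwise both are zero. Every common action is an exact equilibrium.

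Summarize an outcome by the probability $h$ that a common action is played and by the mean $D$ of $d\cdot\mathbb I\{\text{common action}\}$. Then $|D|\le2h$, and the payoffs are $P^1_kh+D$ and $P^2_lh-D$. Nash welfare is uniquely maximized at
$$h=1,\qquad D=w^1P^2_l-w^2P^1_k=l-k,$$
which is the outcome of a pure equilibrium.

Given any protocol, $h$ and $D$ are functions of the messages. Define
$$v^1:=w^1P(h-1)+D,\qquad v^2:=w^2P(h-1)-D,$$
$$u^1_k:=w^1P(h-1)+\frac{w^1P}{P^1_k}D,\qquad u^2_l:=w^2P(h-1)-\frac{w^2P}{P^2_l}D.$$
The functions $u^1_k,u^2_l$ are positive affine transformations of the signaling payoffs, so they have the same CCEs. Fix $P$, depending only on the weights, large enough for the hypotheses of Lemma 3 to hold.

By compactness and uniqueness of the maximizer, there is $\varepsilon_0>0$ such that, in each of the nine games, welfare above $\mathrm{SW}^*-\varepsilon_0$ implies (8). This $\varepsilon_0$ does not depend on the protocol. Lemma 3 completes the proof. $\square$

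## 6 Illustrative Examples

**Manipulating unanimity.** Consider a single-state game with two agents, three actions each, zero tolerances and equal weights. The three common actions give utilities $(1,0.1)$, $(0.1,1)$ and $(0.7,0.7)$. All other profiles give zero. The third common action maximizes Nash welfare, even among lotteries.

Under DOEL with small exploration, suppose agent 1 signals content only when it has sampled its first action. Agent 2 is then content only when it has sampled its own first action. Both commit to that profile, and agent 1 receives 1 in place of $0.7$. Under Algorithm 1, Theorem 1 shows that both average payoffs are within $\sqrt\varepsilon$ of $0.7$ whenever both swap regrets are small enough.

**Why the smoothing is needed.** Set $\delta=0$ in (1), keeping $L$ fixed, and suppose all agents submit the same lottery. Let $x^i$ be its normalized value to agent $i$. By the estimate in Appendix A, a deviation that creates disagreement $\sigma$ yields at most $(x^i+2\sigma/\omega)e^{-\Lambda\sigma}$. This is at most $x^i$ whenever $x^i\ge2/(\omega\Lambda)$. Hence every common lottery that gives each agent this small amount is an equilibrium. The optimum is selected only because $\delta>0$.

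## 7 Conclusion

Under Assumption 1, a designer can select optimal equilibria through content/discontent bits without prescribing how the bits are chosen. Low swap regret is enough for weighted Nash welfare. No other continuous, strictly increasing, separable objective can be attained in all games, and with two agents low external regret is not enough.

Several questions remain open. Our bounds are exponential in a polynomial of the number of states, and we do not know when this can be avoided. We use simultaneous release of the bits and have not analyzed agents who react within an epoch. We also do not know whether Theorem 3 extends to three or more agents.

## Appendix A: Proof of Lemma 1

*Part 1.* Every $\tilde m^j(\pi)$ is at least $1/(2M)$, so $e^{-J}\ge1/2$. The identity $\sum_jw^j\ln(q/\tilde m^j)=J$ holds at every $\pi$. Averaging it under $\tilde\mu_*$ and under $q$ gives
$$\sum_jw^jt^j=KJ,\qquad \sum_jw^j\,\mathrm{KL}(q\|\tilde m^j)=J.$$
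By Pinsker's inequality,
$$d_{\rm TV}(q,\tilde m^j)\le\sigma/\sqrt{2w^j}.\tag{9}$$
Since $\omega\le1/2$,
$$d_{\rm TV}(m^i,m^j)=2\,d_{\rm TV}(\tilde m^i,\tilde m^j)\le4\sigma/\sqrt{2\omega}\le2\sigma/\omega,$$
which bounds $|x^i-y^i|$. Similarly,
$$\frac{t^i}{K}\le\sum_\pi\tilde\mu_*(\pi)\frac{q(\pi)-\tilde m^i(\pi)}{\tilde m^i(\pi)}\le2M\,d_{\rm TV}(q,\tilde m^i)\le\frac{M\sigma}{\omega}.$$

*Part 2.* Write $w=w^i$ and $\xi(\pi):=d(\pi)/(2\tilde m^i(\pi))$. Then $|\xi|\le M\|d\|_\infty\le M$, and
$$J'=-w\,\mathrm E_q\xi,\qquad J''=w(1-w)\,\mathrm E_q[\xi^2]+(w\,\mathrm E_q\xi)^2\in[0,M^2].$$
The mean of $\xi$ under $\tilde m^i$ is zero, so (9) gives $|J'|\le2\sigma M\|d\|_\infty$. Therefore
$$|\sigma'|\le M\|d\|_\infty,\qquad |\sigma''|=\Big|\frac{J''}{2\sigma}-\frac{(\sigma')^2}{\sigma}\Big|\le\frac{M^2}{\delta}.$$
It follows that $|h'|\le\Lambda M\|d\|_\infty$. Since $\Lambda\le1/\delta$, also $|h''|\le2\Lambda M^2/\delta$.

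The function $x^i$ is affine, with values in $[0,1]$ and slope at most $\min\{1,M\|d\|_\infty\}$ in absolute value. The product rule for $u^i=hx^i$ gives both bounds. $\square$

## Appendix B: Proof of Lemma 2

We drop the agent index and write $y_0:=e^{-\ell}\le\omega/8$. By the definition of $\bar m$, Lemma 1 and (2), every agent satisfies
$$x\ge\omega y,\qquad \theta|x-y|\le\frac\omega\ell,\qquad \theta t\le\frac{\omega}{5y_0}.\tag{10}$$
Note also that $G(x,z)\le2$.

We first bound $F$ when $t\le0$. Using $x\le\hat y+|x-y|$, (10) and $z\ge\omega$,
$$F\ \ge\ e^t(-1+\theta t)+\frac{ze^t}{\hat y}\Big(1-\frac{|t|}\ell\Big).$$
The last term is negative only if $|t|>\ell$, and it is then at least $-e^{\ell-|t|}(|t|-\ell)/\ell\ge-1$. Hence
$$F\ge-2+\theta te^t\qquad\text{whenever }t\le0.\tag{11}$$

### Large disagreement: $K\sigma^2\ge4/\omega$

By (2), $K\delta^2\le1$, so $J\ge\sigma^2/2$. Let $t_*$ be the largest $t^i$, and put $E:=e^{t_*}$ and $f:=\theta t_*$. Since $t_*\ge KJ\ge2/\omega$, we have
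$$E\ge\frac{2}{\omega^2},\qquad f\ge\frac{\Lambda\sigma}4\ge\frac{50}{\omega^2},\qquad \theta\le\frac f4\le\frac{E\omega^2f}{8}.$$

An agent attaining $t_*$ has $F\ge E(\omega f-1)$. If $y\ge y_0$, this follows from $x\ge\omega y$. If $y<y_0$, it follows from $F\ge E(\omega/y_0-1)$ and $f\le1/y_0$.

Every other agent has $F\ge-E(1+\omega^2f/8)$. Indeed, $F\ge-E$ when $t\ge0$, and $F\ge-2-\theta$ by (11) when $t<0$.

All weights are at least $\omega$, so
$$\sum_iw^iF^i\ \ge\ E\Big(\frac78\omega^2f-1\Big)\ \ge\ \frac34E\omega^2f\ \ge\ \frac32f\ \ge\ \frac{\Lambda\sigma}4+2\ \ge\ \mathcal L.$$

### Small disagreement: $K\sigma^2<4/\omega$

By (2), $\theta>25\,\omega^{-3/2}\ge35/\omega\ge70$. We claim that every agent satisfies
$$F-\theta t\ \ge\ G(x,z)-\Lambda\sigma/4.\tag{12}$$
This implies the lemma, because
$$\theta\sum_iw^it^i=\frac{\Lambda(\sigma^2-\delta^2)}{2\sigma}\ge\frac{\Lambda(\sigma-\delta)}2.$$
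To prove (12), put $\alpha:=(z-y)/\hat y$ and $Q:=x/\hat y$. Then
$$F-\theta t=e^t\alpha+\theta Q\,t(e^t-1)+\theta t(Q-1),\tag{13}$$
and the middle term is nonnegative.

*Case 1: $t\le-1/2$.* By (11), $F-\theta t\ge-2+\theta|t|(1-e^t)\ge2$.

*Case 2: $t>-1/2$ and $y<\omega/8$.* Here $\alpha\ge7\omega/(8\hat y)\ge7$.

Suppose $y\ge y_0$ or $Q\ge1$. Then $|Q-1|\le|x-y|/\hat y$, so (10) gives $\theta|Q-1|\le\alpha/2$. By (13),
$$F-\theta t\ge\alpha(e^t-|t|/2)\ge0.35\,\alpha>2.$$
Otherwise $\hat y=y_0$ and $0\le Q<1$. Then (10) gives $\theta t(Q-1)\ge-\omega/(5y_0)\ge-\alpha/4$, so
$$F-\theta t\ge\alpha(e^{-1/2}-1/4)>2.$$

*Case 3: $t>-1/2$ and $y\ge\omega/8$.* Here $\hat y=y$ and $|\alpha|\le8/\omega\le\theta/4$. By (10), $\theta|Q-1|\le8/\ell\le1$, so in particular $Q\ge1/2$. From (13),
$$F-\theta t-\alpha\ \ge\ (e^t-1)(\alpha+\theta Qt)-|t|.$$
If $t>1$, the right side is at least $t(\theta/4-1)\ge0$. If $|t|\le1$, we use $t(e^t-1)\ge t^2/2$ and $|e^t-1|\le2|t|$. The right side is then at least
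$$\frac{\theta t^2}4-(2|\alpha|+1)|t|\ \ge\ -\frac{(17/\omega)^2}{\theta}\ =\ -0.0578\,\omega^2\Lambda\sigma\ \ge\ -\frac{\Lambda\sigma}8.$$
Finally, $G(\cdot,z)$ is $(2/\omega)$-Lipschitz on $[0,1]$. Hence
$$\alpha=1-\frac yz+\frac{(z-y)^2}{yz}\ \ge\ G(y,z)\ \ge\ G(x,z)-\frac{4\sigma}{\omega^2}\ \ge\ G(x,z)-\frac{\Lambda\sigma}8.$$
Adding the two bounds proves (12). $\square$

## Appendix C: Proof of Lemma 3

Suppose that (8) holds for every CCE of all nine games. Extend payoffs multilinearly to mixed profiles $\chi=(\chi^1,\chi^2)$.

**Step 1: certificates.** Fix $(k,l)\in\{0,1\}^2$, and put $x^1:=l-k$ and $x^2:=k-l$. For nonnegative measures $\alpha,\beta$ on the two players' strategies, let
$$\mathcal R_{\alpha,\beta}(\chi):=\sum_a\alpha(a)\big[u^1_k(a,\chi^2)-u^1_k(\chi)\big]+\sum_b\beta(b)\big[u^2_l(\chi^1,b)-u^2_l(\chi)\big].$$
The minimum of $\mathrm Ev^j$ over the CCE polytope is at least $x^j-\nu$. By linear-programming duality, there are $\alpha_j,\beta_j$ with
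$$v^j+\mathcal R_{\alpha_j,\beta_j}\ge x^j-\nu\quad\text{at every profile.}$$
Add twice this inequality to the one for $3-j$, and use $v^1+v^2\le0=x^1+x^2$. This gives
$$v^j+\mathcal R_{\alpha'_j,\beta'_j}\ge x^j-3\nu,\qquad \alpha'_j:=2\alpha_j+\alpha_{3-j},\quad \beta'_j:=2\beta_j+\beta_{3-j}.$$
The measures $\alpha'_1,\alpha'_2$ are pointwise within a factor of two of each other, and so are $\beta'_1,\beta'_2$.

Evaluate the inequality for $j=2$ at a Nash equilibrium of game $(k-1,l)$. There $v^2\le x^2-1+\nu$. In game $(k,l)$, player 2 cannot gain at this profile, and player 1 can gain at most $4\nu$. So $\alpha'_2$ has mass at least $(1-4\nu)/(4\nu)$. By symmetry, so does $\beta'_1$. All four measures therefore have mass at least $1/(9\nu)$.

After normalizing, we have for each $j$ a mixed profile $(a_j,b_j)$ and multipliers $\lambda,\lambda'\ge1/(9\nu)$ such that, for all $\chi$,
$$v^j(\chi)+\lambda\big[u^1_k(a_j,\chi^2)-u^1_k(\chi)\big]+\lambda'\big[u^2_l(\chi^1,b_j)-u^2_l(\chi)\big]\ \ge\ x^j-3\nu.\tag{14}$$
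We call this the *$j$-certificate* of game $(k,l)$. It has three properties.

- (a) $v^j(a_j,b_j)\ge x^j-3\nu$. This is (14) at $\chi=(a_j,b_j)$.
- (b) A unilateral deviation from $(a_j,b_j)$ gains at most $40\nu$, whether measured by $v$ or in any of the nine games. Indeed, (14) at the deviating profile bounds the gain in game $(k,l)$ by $4\cdot9\nu$, and changing the payoff function adds at most $4\nu$.
- (c) $b_2\ge b_1/4$ pointwise.

**Step 2: a profile at which $a_2$ is a costly deviation.** From now on, $(a_j,b_j)$ denote the certificates of game $(0,0)$. Let $(a,b)$ be the 1-certificate of game $(0,1)$. By (a), $v^1(a,b)\ge1-3\nu$, and so $v^2(a,b)\le-1+3\nu$. We claim that
$$v^2(a_2,b)\ge-1/2.\tag{15}$$

Suppose not. By (a), $v^2(a_2,b_2)\ge-3\nu$, so $v^1(a_2,b_2)\le3\nu$. Evaluate the 1-certificate of game $(0,1)$ at $(a_2,b_2)$. Player 2's bracket is negative, so player 1's must be positive:
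$$u^1_0(a,b_2)>u^1_0(a_2,b_2).\tag{16}$$
Let $\chi$ be a Nash equilibrium of game $(0,0)$ restricted to $\{a,a_2\}\times\{b,b_2\}$. In the 2-certificate of game $(0,0)$, both brackets are nonpositive at $\chi$. Hence $v^2(\chi)\ge-3\nu$. There are two possibilities.

- If $\chi^2$ gives positive weight to $b$, then $u^2_0(\chi)=u^2_0(\chi^1,b)$. So $v^2(\chi)\le v^2(\chi^1,b)+2\nu\le-1/2+2\nu$.
- Otherwise $\chi^2=b_2$, and (16) forces $\chi^1=a$. By (b), $v^2(\chi)\le-1+43\nu$.

Both contradict $v^2(\chi)\ge-3\nu$, which proves (15).

By (15), $v^1(a_2,b)\le1/2$. So at the profile $\chi_+:=(a,b)$ in game $(0,0)$, deviating to $a_2$ gains at most $-1/2+5\nu$. By (b), deviating to $b_2$ gains at most $40\nu$.

**Step 3: contradiction.** Exchange the players in Step 2, using game $(1,0)$. This gives a profile $\chi_-$ at which, in game $(0,0)$, deviating to $b_1$ gains at most $-1/2+5\nu$ and every deviation gains at most $40\nu$. By (c), deviating to $b_2$ gains at most $-1/8+32\nu$ there.

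Evaluate the 2-certificate of game $(0,0)$ at $\chi_+$ and at $\chi_-$, and add:
$$4+\lambda\Big(-\frac12+45\nu\Big)+\lambda'\Big(-\frac18+72\nu\Big)\ \ge\ -6\nu.$$
This is impossible, since $\nu=10^{-3}$ and $\lambda>100$. $\square$
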